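\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcJ}{\mathcal{J}}
\newcommand{\mfA}{\mathfrak{A}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Past and future for determinantal processes]
{The intersection of past and future for determinantal processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

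\subjclass[2020]{Primary 60G55, 60G10; secondary 60G25, 46L53.}

\begin{abstract}
We study the intersection of past and future at the level of $\sigma$-fields,
for determinantal point processes with Hermitian, locally trace class kernels.
For an irreducible kernel and any partition of the state space into two sets,
the intersection of the two $\sigma$-fields is either trivial or generated by
one integer-valued variable, a renormalized number of points. The second case
forces the kernel to be a projection. For multivariate stationary determinantal
processes on $\Z$, we deduce an explicit necessary and sufficient condition on
the symbol for complete nondeterminism. When all finite patterns have positive
probability, the same condition characterizes the intersection of past and
future property. Both properties hold for every scalar translation-invariant
kernel of this class on $\Z$ or $\R$.
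\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Let $X(k)=(X_1(k),\dots,X_q(k))^{\mathrm T}$, $k\in\Z$, be a strictly stationary
process with finite variances. For $I\subset\Z$, we write $M_I$ for the closed
linear span of the variables $X_j(k)-\EE X_j(k)$ with $k\in I$ and $1\le j\le q$,
and $\mcF_I$ for the $\sigma$-field that they generate. All $\sigma$-fields are
completed. Inoue, Kasahara and Pourahmadi \cite{IKP} studied the {\em intersection
of past and future} property and {\em complete nondeterminism},
\begin{gather}
M_{(-\infty,-1]}\cap M_{[-n,\infty)}=M_{[-n,-1]},\qquad n=1,2,\dots,\tag{IPF}\\
M_{(-\infty,-1]}\cap M_{[0,\infty)}=\{0\}.\tag{CND}
\end{gather}
For purely nondeterministic processes of maximal rank, they proved that the two
are equivalent and characterized them by the outer factors of the spectral
density. For $q=1$, this characterization of (CND) goes back to \cite{LM,BJH}.
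It is a uniqueness statement in a Hardy space, and it can be hard to check.

Under (IPF), alternating projections onto the infinite past and future converge
to the best linear predictor from a finite past; see \cite{I,IKP2} for the
resulting formulas. If the process is not Gaussian, the best predictor is a
conditional expectation, and the same method calls for the properties
\begin{gather}
\mcF_{(-\infty,-1]}\cap\mcF_{[-n,\infty)}=\mcF_{[-n,-1]},\qquad n=1,2,\dots,
\tag{IPF$^*$}\\
\mcF_{(-\infty,-1]}\cap\mcF_{[0,\infty)}\ \text{is trivial}.\tag{CND$^*$}
\end{gather}
These do not follow from the linear ones. For example, the autoregression
$X(k)=X(k-1)/2+\xi(k)$ with independent fair signs $\xi(k)$ satisfies (IPF) and
(CND), although $X(0)$ determines its whole past.

In this paper, we determine these intersections for determinantal processes with
Hermitian kernels. Like Gaussian processes, they are specified by one operator.
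Unlike Gaussian processes, their $\sigma$-fields are not known in advance to be
governed by linear subspaces.

The main theorem needs no stationarity (see Theorem \ref{thm:main} below). Let $K$
be a locally trace class positive contraction on $L^2(E)$, where $E$ may be
discrete or continuous. Assume that $K$ is irreducible, that is, it commutes
with no nontrivial indicator function. Let $E=L\sqcup R$, and let $\mcF_L$ and
$\mcF_R$ be generated by the points in $L$ and in $R$. We prove that
\[
\mcF_L\cap\mcF_R\ \text{ is either trivial or equal to }\ \sigma(N),
\]
where $N$ is an integer-valued variable with an explicit law. When the number of
points in $R$ has finite mean, $N$ is that number up to a constant. The second
case can occur only if $K$ is a projection and $1_LK1_R$ is Hilbert--Schmidt.
A reducible kernel splits into independent irreducible components, to which the
theorem applies separately.

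A stationary determinantal process on $\Z\times\{1,\dots,q\}$, with a Hermitian
kernel invariant under the shift, is given by a $q\times q$ matrix symbol $f$
with $0\le f\le I_q$; see \cite{LS} for $q=1$. We show that
$\mcF_{(-\infty,-1]}\cap\mcF_{[0,\infty)}$ is generated by
$M_{(-\infty,-1]}\cap M_{[0,\infty)}$, as in the Gaussian case. It is trivial if
and only if no diagonal direct summand of $f$ is a nonconstant projection-valued
function in the Sobolev class $H^{1/2}$ (Theorem \ref{thm:cnd}). If all finite
patterns have positive probability, this condition is equivalent to each of the
four properties above (Theorem \ref{thm:ipf}). Without that assumption, (CND$^*$)
need not imply (IPF$^*$) (Remark \ref{rem:fs}). For $q=1$, both always hold, and
so do their analogs on $\R$ (Corollaries \ref{cor:Z} and \ref{cor:R}). This
includes the discrete sine process, in which each $X(k)$ is a function of the
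other values. Its spectral density is comparable to $|1-e^{i\theta}|$, which
after a rotation is the borderline example of \cite[Corollary 3.8]{IKP}.

The closest earlier work concerns rigidity. Ghosh and Krishnapur \cite{GK} took
$\mcF_B\cap\mcF_{E\setminus B}$ as their basic object of study. They asked
whether its behavior can be characterized in terms of the kernel, and showed that
$K$ must be a projection if the number of points in every bounded $B$ is
determined from outside. For bounded $B$, the $\sigma$-field has been identified
for particular classes, such as the Ginibre process \cite{GP}, certain radial
kernels \cite{GK}, and integrable kernels on the line \cite{B2}. For general
kernels, the tail $\sigma$-field is trivial \cite{Ly,OO,BQS}. We know of no earlier
description of $\mcF_L\cap\mcF_R$ for general kernels, even for bounded $L$.
Theorem \ref{thm:main} does not say which of its two cases occurs for a general
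projection; that question contains the problem of number rigidity. We settle it
for the past and future of the stationary processes above.

The proof uses the known realization of a determinantal process by a quasi-free
state of fermions \cite{L,LMei,O}. An event in $\mcF_L\cap\mcF_R$ gives a
projection that commutes with the state on $R$, and also with the rank-one
perturbations of this state obtained by conditioning on a point in $L$. The key
step, Lemma \ref{lem:rankone}, turns each such perturbation into a symmetry of
the event. Irreducibility then produces so many symmetries that only the number
of particles survives.

\section{Preliminaries}\label{sec:2}

Let $E$ be a locally compact Polish space with a Radon measure $\mu$. Subsets of
$E$ are Borel and are considered up to null sets, and {\em bounded} means
relatively compact. We regard $A\subset E$ as the space $(E,\mu|_A)$. Inner
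products are linear in the second variable, $uv^*$ is the operator
$h\mapsto\ip{v}{h}u$, and $\|\cdot\|_2$ applied to an operator is the
Hilbert--Schmidt norm.

A {\em kernel} is a locally trace class operator $K$ on $L^2(E)$ with
$0\le K\le1$. We write $\PP_K$ for the law of the point process $X$ with
correlation functions $\det(K(x_i,x_j))$, and $X(B)$ for the number of its points
in $B$. The process $X\cap A$ has kernel $K_A:=1_AK1_A$ and generates the
$\sigma$-field $\mcF_A$. By a {\em function of $X\cap A$} we mean a Borel function
of countably many counts $X(B)$ with bounded $B\subset A$. Let $\Phi$ be the set
of simple functions $\vp$ on $E$ with bounded support and $-1/2\le\vp\le0$. We
use the following known facts.

\begin{enumerate}
\item[(D1)] For bounded $B$, $X(B)$ is distributed as a sum of independent
Bernoulli variables whose means are the eigenvalues of $K_B$ \cite{HKPV}. For
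bounded $A$ and $B$, $\Cov(X(A),X(B))=\tr T_A^*T_B$, where
$T_A:=(1-K)^{1/2}1_AK^{1/2}$.

\item[(D2)] Put $\kappa_x:=K(\cdot,x)\in L^2(E)$, so that
$(Kh)(x)=\ip{\kappa_x}{h}$ a.e. For almost every $x$ with $\kappa_x\ne0$, we have
$K(x,x)>0$, and the reduced Palm measure at $x$ is determinantal with kernel
$K-\kappa_x\kappa_x^*/K(x,x)$ \cite{ST}. If $E$ is discrete, this describes
conditioning on $x\in X$, and the same operation on $1-K$ describes conditioning
on $x\notin X$. Both operations preserve projections.

\item[(D3)] Let $\vp\in\Phi$ and $g=1+\vp$. The probability measure proportional
to $\prod_{x\in X}g(x)\,\PP_K(dX)$ is determinantal with kernel
$K^g:=\sqrt g\,(1+K\vp)^{-1}K\sqrt g$ \cite{B1}.

\item[(D4)] For every $W\subset E$, the conditional law of $X\setminus W$ given
$\mcF_W$ is a.s.\ determinantal, with a kernel in the above sense. If bounded sets
$B_m$ exhaust $E$, then $\bigcap_m\mcF_{E\setminus B_m}$ is trivial
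\cite[Lemma 1.11 and Theorem 1.7]{BQS}.
\end{enumerate}

A set $C$ {\em reduces} an operator if $1_C$ commutes with it. The sets that reduce
$K$ form a $\sigma$-algebra, whose atoms we call the {\em components} of $K$. The
kernel is {\em irreducible} if $E$ is its only component.

\begin{lemma}\label{lem:comp}
The kernel $K$ vanishes outside the union of its components. The processes
$X\cap C$, for distinct components $C$, are independent, and
\[
\mcF_A\cap\mcF_B=\bigvee\nolimits_C\,(\mcF_{A\cap C}\cap\mcF_{B\cap C}),
\qquad A,B\subset E.
\]
\end{lemma}

\begin{proof}
Let $B_0$ be a bounded set disjoint from all the components. The compact operator
$K_{B_0}$ commutes with the indicators of the reducing sets. An eigenspace for a
nonzero eigenvalue is finite-dimensional, so it would contain a common eigenvector
of these indicators. This is impossible on the nonatomic part of the
$\sigma$-algebra, whence $K_{B_0}=0$. Independence holds because the correlation
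functions factor. By von Neumann's theorem, the powers of
$\EE[\,\cdot\,|\mcF_A]\,\EE[\,\cdot\,|\mcF_B]$ converge strongly to
$\EE[\,\cdot\,|\mcF_A\cap\mcF_B]$. They act factor by factor on finite products of
bounded functions of the $X\cap C$, and such products are total in $L^2$.
\end{proof}

\begin{lemma}\label{lem:layers}
Let $T$ be a bounded self-adjoint operator on $L^2(A)$, and let
$\mathcal U\subset L^2(A)$. Let $A^*$ be the smallest set that reduces $T$ and
supports all the elements of $\mathcal U$. Suppose that $v\in L^2(A)$ satisfies
$\ip{v}{(\vp T)^m\vp u}=0$ for all $u\in\mathcal U$, all $m\ge0$ and all
$\vp\in\Phi$ supported in $A$. Then $v=0$ on $A^*$.
\end{lemma}

\begin{proof}
Let $D_0$ be the support of $\mathcal U$, and let $D_{m+1}$ be the union of $D_m$
and the support of $TL^2(D_m)$. Then $A^*=\bigcup_mD_m$. Put $Y_0=D_0$ and
$Y_m=D_m\setminus D_{m-1}$. Take bounded sets $B_i\subset Y_i$ and
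$\vp=-\sum_{i=0}^mt_i1_{B_i}$, where $0\le t_i\le1/2$. The coefficient of
$t_0\cdots t_m$ in the hypothesis gives
\[
\sum\nolimits_\tau\ip{v}{1_{B_{\tau(m)}}T\cdots T1_{B_{\tau(0)}}u}=0,
\]
the sum being over the permutations of $\{0,\dots,m\}$. A nonzero term must have
$\tau(0)=0$ and $\tau(i+1)\le\tau(i)+1$, so that $\tau$ is the identity. Thus $v$ is
orthogonal to all the vectors $1_{B_m}T\cdots T1_{B_0}u$.

We claim that these vectors are total in $L^2(Y_m)$. Their closed span is invariant
under multiplication by indicators, so it equals $L^2(Y')$ for some
$Y'\subset Y_m$. For $m=0$, the claim follows. For $m\ge1$, this span contains, by
induction, $1_{Y_m}TL^2(Y_{m-1})=1_{Y_m}TL^2(D_{m-1})$, whose support is $Y_m$.
Hence $v=0$ on every $Y_m$.
\end{proof}

For a separable Hilbert space $H$, let $\mfA(H)$ be the unital $C^*$-algebra
generated by elements $a^*(h)=a(h)^*$, linear in $h\in H$, with
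\[
a(u)a(v)+a(v)a(u)=0,\qquad a(u)a^*(v)+a^*(v)a(u)=\ip uv.
\]
We put $n(v):=a^*(v)a(v)$; this is a projection when $\|v\|=1$. For $0\le Q\le1$
on $H$, the {\em quasi-free state} $\omega_Q$ is defined by
\begin{equation}\label{eq:qf}
\omega_Q\bigl(a^*(u_m)\cdots a^*(u_1)a(v_1)\cdots a(v_l)\bigr)
=\delta_{ml}\det\bigl(\ip{v_i}{Qu_j}\bigr).
\end{equation}
Let $\mcM_Q$ be the von Neumann algebra generated in its GNS representation, and
let $\Omega$ be the cyclic vector. We say that $F\in\mcM_Q$ {\em commutes with} a
normal functional $\psi$ if $\psi(Fy)=\psi(yF)$ for all $y\in\mcM_Q$. We need three
more known facts.

\begin{enumerate}
\item[(Q1)] $\mcM_Q$ is a factor. If $0\le Q'\le1$ and $Q'-Q$ is trace class, the
identity map of $\mfA(H)$ extends to an isomorphism $\mcM_Q\to\mcM_{Q'}$
\cite[Lemma 4.1 and Theorem 5.1]{PS}. We then identify the two algebras, so that
$\omega_{Q'}$ is a normal state of $\mcM_Q$.

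\item[(Q2)] The GNS representation is realized in the antisymmetric Fock space over
$H\oplus\bar H$, with vacuum $\Omega$ and creation operators $c^*$, by
\[
a^*(h)=c^*\bigl((1-Q)^{1/2}h\oplus0\bigr)+c\bigl(0\oplus\overline{Q^{1/2}h}\bigr).
\]
Suppose that $Q$ has no eigenvalue $0$ or $1$, and put $\Theta=\log(Q(1-Q)^{-1})$.
Then $\Omega$ is cyclic for the whole Fock space and separating for $\mcM_Q$. The
modular operator $\Delta$ is the second quantization of
$e^{\Theta}\oplus\overline{e^{-\Theta}}$, so that
$\Delta^{it}a(h)\Delta^{-it}=a(e^{it\Theta}h)$; see \cite{AW} and
\cite[Chapter 17]{DG}. The modular conjugation $\mcJ$ satisfies
$\mcJ\mcM_Q\mcJ=\mcM_Q'$ and $\mcJ y\Omega=\Delta^{1/2}y^*\Omega$. An element of
$\mcM_Q$ commutes with $\omega_Q$ if and only if it commutes with all
$\Delta^{it}$ \cite[Theorem VIII.2.6]{T}.

\item[(Q3)] Let $K$ be a kernel. For bounded $B$, the sum $\nu_B:=\sum_jn(e_j)$ over
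an orthonormal basis of $L^2(B)$ is a self-adjoint operator affiliated with
$\mcM_K$, independent of the basis. These operators commute, and their joint
distribution in $\Omega$ is that of the counts $X(B)$ under $\PP_K$; see
\cite{L,LMei}.
\end{enumerate}

For a function $F$ of $X\cap A$, we define $\hat F$ by substituting the operators
$\nu_B$ for the counts $X(B)$. Then $F\mapsto\hat F\Omega$ is isometric on
$L^2(\PP_K)$. For bounded $F$, the operator $\hat F$ lies in the strong closure of
the even part of $\mfA(L^2(A))$. Hence it commutes with $\mfA(L^2(E\setminus A))$.
The construction is compatible with the identifications in (Q1). It is also
compatible with restriction to the closure of $\mfA(L^2(A))\Omega$, which is the
GNS space of $\omega_{K_A}$.

We identify $c^*(u\oplus0)c^*(0\oplus\bar v)\Omega$ with the Hilbert--Schmidt
operator $uv^*$; this identification is isometric. By (Q2),
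\begin{equation}\label{eq:pair}
n(h)\Omega=\ip h{Qh}\Omega+(1-Q)^{1/2}hh^*Q^{1/2}.
\end{equation}

In the next three lemmas, $F$ is a projection in $\mcM_Q$, and
\[
\Sigma:=\{v\in H: Fn(v)=n(v)F\}.
\]

\begin{lemma}\label{lem:blocks}
The set $\Sigma$ is a union of mutually orthogonal closed subspaces, which we call
blocks. If $Q$ has no eigenvalue $0$ or $1$ and $F$ commutes with $\omega_Q$, then
every block reduces $Q$.
\end{lemma}

\begin{proof}
The map $uv^*\mapsto a^*(u)a(v)$ extends to a Lie algebra homomorphism on the
operators of finite rank. Those whose images commute with $F$ form a complex Lie
algebra $\mathfrak g$. Let $u,v\in\Sigma$ be unit vectors that are neither parallel
nor orthogonal. Write $v=\alpha u+\beta u'$ with a unit vector $u'\perp u$, so that
$\alpha\beta\ne0$. Decomposing $vv^*$ into eigenvectors of $[uu^*,\,\cdot\,]$, we
see that $u(u')^*$, $u'u^*$ and $u'(u')^*$ belong to $\mathfrak g$. Hence $\Sigma$
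contains the span of $u$ and $v$.

The set $\Sigma$ is closed. Let $U$ be a maximal subspace contained in it, and let
$v\in\Sigma$ not be orthogonal to $U$. The vectors $u\in U$ with $\ip uv\ne0$ are
dense in $U$, whence $U+\C v\subset\Sigma$ and $v\in U$. Thus
$\Sigma\subset U\cup U^\perp$, which proves the first assertion. Notice that a
continuous path in $\Sigma\setminus\{0\}$ stays in one block. Under the additional
assumptions, (Q2) shows that $e^{it\Theta}\Sigma=\Sigma$. Hence $e^{it\Theta}$
preserves each block.
\end{proof}

\begin{lemma}\label{lem:rankone}
Let $0\le Q_+\le1$ have no eigenvalue $0$ or $1$, and let $k\in H$ satisfy
$Q_-:=Q_+-kk^*\ge0$. If a projection $F\in\mcM_{Q_+}$ commutes with $\omega_{Q_+}$
and with $\omega_{Q_-}$, then it commutes with $n(k)$.
\end{lemma}

\begin{proof}
We work in the representation of the midpoint $Q:=(Q_++Q_-)/2$. Since
$Q_+/2\le Q\le Q_+$, it has no eigenvalue $0$ or $1$. By (\ref{eq:qf}),
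$\omega_{Q+tkk^*}$ is an affine function of $t\in[-1/2,1/2]$. Hence $F$ commutes
with $\omega_Q$ and with the derivative $\psi:=\omega_{Q_+}-\omega_{Q_-}$.

The inequalities $kk^*\le2Q$ and $kk^*\le2(1-Q)$ show that $k$ lies in the domains
of $Q^{-1/2}$ and $(1-Q)^{-1/2}$. Therefore, $k=(Q(1-Q))^{1/2}w$ for some $w\in H$.
Put $n':=\mcJ n(w)\mcJ$. By (Q2) and (\ref{eq:pair}),
\[
n'\Omega=\Delta^{1/2}n(w)\Omega=\ip w{Qw}\Omega+c_1^*c_2^*\Omega,
\]
where $c_1^*:=c^*(Q^{1/2}w\oplus0)$ and
$c_2^*:=c^*(0\oplus\overline{(1-Q)^{1/2}w})$. We have
\[
\ip\Omega{a(v)c_1^*\Omega}=\ip vk,\qquad \ip\Omega{a^*(u)c_2^*\Omega}=\ip ku,
\]
and all other vacuum contractions with $c_1^*$ or $c_2^*$ vanish. Let $y$ be the
monomial in (\ref{eq:qf}). By Wick's rule, $\ip\Omega{yc_1^*c_2^*\Omega}$ is zero
if $m\ne l$. If $m=l$, it is the sum over $i,j$ of $\ip{v_i}k\ip k{u_j}$ times the
$(i,j)$ cofactor of the determinant in (\ref{eq:qf}). In both cases it equals
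$\psi(y)$. Consequently,
\[
\ip\Omega{yn'\Omega}=\ip w{Qw}\,\omega_Q(y)+\psi(y),\qquad y\in\mcM_Q,
\]
and $F$ commutes with this functional.

Put $F':=\mcJ F\mcJ\in\mcM_Q'$. Since $F$ commutes with $\omega_Q$, we have
$F'\Omega=F\Omega$. Thus, for $y\in\mcM_Q$,
\[
0=\ip\Omega{(Fy-yF)n'\Omega}=\ip\Omega{y(F'n'-n'F')\Omega}.
\]
As $\Omega$ is cyclic, $[F',n']\Omega=0$, or $[F,n(w)]\Omega=0$. As $\Omega$ is
separating, $w\in\Sigma$. The block containing $w$ reduces $Q$ by
Lemma \ref{lem:blocks}, so it contains $k$.
\end{proof}

The next lemma is essentially the known description of the center of the
gauge-invariant algebra in a quasi-free state \cite{Ba,SV}. We include a proof.

\begin{lemma}\label{lem:center}
Assume that $Q$ has no eigenvalue $0$ or $1$. Let $F\ne0,1$ commute with
$\omega_Q$, and let $\Sigma=H$. Then the following hold.
\begin{enumerate}
\item $F$ commutes with no $a(v)$ with $v\ne0$.
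\item $H$ has an orthonormal basis $(e_j)$ with $Qe_j=\lambda_je_j$ and
$\sum_j\lambda_j(1-\lambda_j)<\infty$. Moreover, $F=\chi(\nu)$ for some
$\chi:\Z\to\{0,1\}$, where
\[
\nu:=\sum\nolimits_j\bigl(n(e_j)-\ve_j^0\bigr),\qquad
\ve_j^0:=1_{\{\lambda_j>1/2\}}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By polarization, $F$ commutes with all $a^*(v)a(u)$. Suppose that it commutes with
$a(v)$, $v\ne0$. Since $[a(v),a^*(v)a(u)]=\|v\|^2a(u)$, it then commutes with every
$a(u)$, and so is central. This contradicts (Q1), whence (1).

Let $H_p$ be the closed span of the eigenvectors of $Q$, with an orthonormal
eigenbasis $(e_j)$, and put $n_j:=n(e_j)$. In the state $\omega_Q$, the $n_j$ are
independent Bernoulli variables with means $\lambda_j$. The vector $F\Omega$ is
fixed by $\Delta^{it}$. A convolution with a continuous measure has no atoms, so
$F\Omega$ lies in the Fock space over $H_p\oplus\bar H_p$. That space has an
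orthogonal basis of vectors $b_1\cdots b_m\Omega$ with
$b_j\in\{1,\,n_j-\lambda_j,\,a(e_j),\,a^*(e_j)\}$. Conjugation by $1-2n_j$ preserves
$\omega_Q$, fixes $F$, and changes the signs of $a(e_j)$ and $a^*(e_j)$ only. Hence
only the choices $1$ and $n_j-\lambda_j$ occur in the expansion of $F\Omega$. In
other words, $F\Omega=\chi_0(n_1,n_2,\dots)\Omega$ for a square integrable function
$\chi_0$. Since $F$ is a projection commuting with the $n_j$, the function $\chi_0$
is an indicator. Since $\Omega$ is separating, $F=\chi_0(n_1,n_2,\dots)$. In
particular, $F$ commutes with $a(v)$ for $v\perp H_p$, and (1) gives $H_p=H$.

Conjugation by $1-2n((e_i-e_j)/\sqrt2)$ fixes $F$ and exchanges $n_i$ with $n_j$.
Thus $\chi_0$ is invariant under finite permutations. For independent Bernoulli
variables with $\sum_j\lambda_j(1-\lambda_j)=\infty$, such events are trivial
\cite{AP}. Hence the sum is finite, and $(n_j)$ differs from $(\ve^0_j)$ in only
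finitely many places a.s. Two such sequences with the same value of $\nu$ differ
by a finite permutation, whence (2).
\end{proof}

\section{Two complementary sets}\label{sec:3}

Let $K$ be an irreducible kernel, and let $E=L\sqcup R$. Until the end of the proof
of Lemma \ref{lem:proj}, we fix an event in $\mcF_L\cap\mcF_R$ with probability
strictly between $0$ and $1$. Its indicator is a.s.\ equal both to a
$\{0,1\}$-valued function $F$ of $X\cap R$ and to a $\{0,1\}$-valued function $G$
of $X\cap L$.

Put $Q:=K_R$, and write $L^2(R)=V_0\oplus V_1\oplus V$, where $V_0:=\ker Q$ and
$V_1:=\ker(1-Q)$. Let $P_1$ and $P_V$ be the projections onto $V_1$ and $V$. Since
$0\le K\le1$, we have $K=0$ on $V_0$ and $K=1$ on $V_1$. Hence
\begin{equation}\label{eq:inV}
1_RKL^2(L)\subset V,\qquad 1_R\kappa_x\in V\quad\text{for a.e.\ }x\in L.
\end{equation}

In the representation of $\omega_K$, we have $\hat F\Omega=\hat G\Omega$, and
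$\hat G$ commutes with every $y\in\mfA(L^2(R))$. Therefore,
\begin{equation}\label{eq:central}
\ip\Omega{\hat Fy\Omega}=\ip\Omega{\hat Gy\Omega}
=\ip\Omega{y\hat G\Omega}=\ip\Omega{y\hat F\Omega}.
\end{equation}
Thus $\hat F$, regarded from now on as an element of $\mcM_Q$, commutes with
$\omega_Q$.

Let $s\in\mcM_Q$ be the product of the projections $1-n(e)$, for $e$ in an
orthonormal basis of $V_0$, and $n(e)$, for $e$ in one of $V_1$. Then
$s\Omega=\Omega$, and
\begin{equation}\label{eq:s}
a(v_0)s=0,\quad a^*(v_1)s=0,\quad a(v)s=sa(v)\qquad(v_0\in V_0,\ v_1\in V_1,\ v\in V).
\end{equation}
By compressing monomials, we see that $s\mcM_Qs$ is generated by the $a(v)s$ with
$v\in V$. It is a factor, so the GNS representation of the normal state $\omega_Q$
identifies it with $\mcM_{Q|V}$. In particular, $\omega_Q$ is faithful on it. Since
\[
\omega_Q\bigl(s\hat F(1-s)\hat Fs\bigr)=\omega_Q\bigl(\hat F(1-s)\hat F\bigr)
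=\omega_Q\bigl((1-s)\hat F\bigr)=0,
\]
the projection $\hat F$ commutes with $s$. We put $F_V:=\hat Fs$. This is a
nontrivial projection in $\mcM_{Q|V}$ which commutes with $\omega_{Q|V}$. Let
$\Sigma\subset V$ be the set associated with it in Section \ref{sec:2}.

\begin{lemma}\label{lem:left}
If $\vp\in\Phi$ is supported in $L$, then
$k_x(\vp):=1_R(1+K\vp)^{-1}\kappa_x$ belongs to $\Sigma$ for almost every $x\in L$.
\end{lemma}

\begin{proof}
Let $g=1+\vp$, and let $B$ be the support of $\vp$. The operator $Q^g:=(K^g)_R$
satisfies
\[
Q^g-Q=-1_RK1_B\,(1+\vp K)^{-1}\vp\,1_BK1_R.
\]
This difference is trace class, since $K1_B$ is Hilbert--Schmidt, and it vanishes
on $V_0\oplus V_1$. If $v\in L^2(R)$ satisfies $Q^gv=\lambda v$ with
$\lambda\in\{0,1\}$, then $K^gv=\lambda v$. As $\vp v=0$, this gives
$Kv=\lambda v$. Hence $Q^g|V$ has no eigenvalue $0$ or $1$.

By (D3), $F=G$ holds $\PP_{K^g}$-a.s. By the definition of the Palm measures, for
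almost every $x\in L$ with $K^g(x,x)>0$, we also have $F(X)=G(X\cup\{x\})$ a.s.\
under the reduced Palm measure of $\PP_{K^g}$ at $x$. The column of $K^g$ at $x$
is $\sqrt{g(x)}\sqrt g\,(1+K\vp)^{-1}\kappa_x$. Thus, by (D2), the compression of
the Palm kernel to $R$ is $Q^g-kk^*$, where $k$ is a positive multiple of
$k_x(\vp)$. By (\ref{eq:inV}) for $K^g$, we have $k\in V$. The calculation
(\ref{eq:central}) and (Q1) now show that $\hat F$ commutes with $\omega_{Q^g}$ and
with $\omega_{Q^g-kk^*}$. We restrict these states to $s\mcM_Qs$ and apply
Lemma \ref{lem:rankone}. For almost every other $x\in L$, we have $k_x(\vp)=0$.
\end{proof}

\begin{lemma}\label{lem:right}
If $\vp\in\Phi$ is supported in $R$ and $u\in\Sigma$, then
$u(\vp):=u+P_V\vp(1+P_1\vp)^{-1}u$ belongs to $\Sigma$.
\end{lemma}

\begin{proof}
Let $g=1+\vp$ take the values $g_i$ on the disjoint sets $B_i$ that make up the
support of $\vp$. The operator $\Gamma:=\prod_ig_i^{\nu_{B_i}}$ is bounded,
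positive and injective. It commutes with $\hat F$ and satisfies
$\Gamma a^*(h)=a^*(gh)\Gamma$. Hence $T:=s\Gamma s$ commutes with $F_V$ and is
injective on the range of $s$.

Put $h:=(1+P_1\vp)^{-1}u$. Then $h-u\in V_1$, $P_1gh=0$ and $P_Vgh=u(\vp)$. By
(\ref{eq:s}),
\[
Ta^*(u)=s\Gamma a^*(h)s=sa^*(gh)\Gamma s=a^*(u(\vp))T.
\]
Thus $F_V$ commutes with $Tn(u)T=a^*(u(\vp))T^2a(u(\vp))$, and hence with the
projection onto the kernel of this operator. On the range of $s$, this kernel is
that of $n(u(\vp))$.
\end{proof}

\begin{lemma}\label{lem:all}
We have $\Sigma=V$.
\end{lemma}

\begin{proof}
Neither $L$ nor $R$ is null, so irreducibility gives $1_RK1_L\ne0$. By
Lemma \ref{lem:left} with $\vp=0$, there is a nonzero block $U$ of $\Sigma$.

Let $\vp\in\Phi$ be supported in $L$, and let $v\in L^2(R)\ominus U$. Since $\Sigma$
is closed, Lemma \ref{lem:left} for rational $t$ shows that, for a.e.\ $x\in L$,
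we have $k_x(t\vp)\in\Sigma$ for all $t\in[0,1]$. If $k_x(0)\in U\setminus\{0\}$,
this path stays in $U$ for small $t$. Its Taylor coefficients then give
\[
\ip v{(K\vp)^m\kappa_x}=0,\qquad m\ge0.
\]
For $u\in U$, the function $(Ku)(x)=\ip{k_x(0)}u$ vanishes at almost every other
$x\in L$. Multiplying by $\vp(x)(Ku)(x)$ and integrating, we obtain
\[
\ip{1_LKv}{(\vp K_L)^m\vp\,1_LKu}=0,\qquad m\ge0.
\]
Let $L^*$ be the smallest subset of $L$ that reduces $K_L$ and supports $1_LKU$.
By Lemma \ref{lem:layers},
\begin{equation}\label{eq:Lstar}
Kv=0\ \text{ on }L^*,\qquad v\in L^2(R)\ominus U.
\end{equation}

Next, let $\vp\in\Phi$ be supported in $R$, and let $u\in U$. By
Lemma \ref{lem:right}, $u(t\vp)\in U$ for small $t\ge0$. Hence
$\ip v{(\vp P_1)^m\vp u}=0$ for $v\in V\ominus U$ and $m\ge0$. Let $R^*$ be the
smallest subset of $R$ that reduces $P_1$ and supports $U$. By
Lemma \ref{lem:layers},
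\begin{equation}\label{eq:Rstar}
v=0\ \text{ on }R^*,\qquad v\in V\ominus U.
\end{equation}

We claim that $L^*\cup R^*$ reduces $K$. If $h\in L^2(L^*)$, then
$1_LKh\in L^2(L^*)$, and $1_RKh\in U\subset L^2(R^*)$ by (\ref{eq:Lstar}). If
$h\in L^2(R^*)$, then $u:=P_Vh\in U$ by (\ref{eq:Rstar}), and
\[
Kh=P_1h+Qu+1_LKu.
\]
The first term is supported in $R^*$, and the third in $L^*$. The second lies in
$U$ by Lemma \ref{lem:blocks}. This proves the claim. By irreducibility, $R^*=R$,
and (\ref{eq:Rstar}) gives $U=V$.
\end{proof}

\begin{lemma}\label{lem:proj}
$K$ is a projection, and $1_LK1_R$ is Hilbert--Schmidt.
\end{lemma}

\begin{proof}
Suppose that $K\ne K^2$. After exchanging $L$ and $R$ if necessary, we can choose
$h$ with $\|h\|^2\le1/2$ such that $b:=(K-K^2)^{1/2}h$ satisfies $1_Lb\ne0$. Adjoin
an isolated point $o$ of mass one to $R$, put $R':=R\cup\{o\}$, and define
\[
K':=\begin{pmatrix}K&b\\ b^*&1/2\end{pmatrix}\quad\text{on }L^2(E)\oplus\C\delta_o.
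\]
Since $2bb^*\le K-K^2$, this is a kernel. It is irreducible, and $F=G$ holds
$\PP_{K'}$-a.s. We apply the preceding lemmas to $K'$, $L$ and $R'$, writing $V'$
and $s'$ for the corresponding objects.

The function $F$ does not involve $o$, so $\hat F$ commutes with $a(\delta_o)$.
Hence $F_{V'}$ commutes with $s'a(\delta_o)s'=a(P_{V'}\delta_o)s'$. However,
$1_{R'}K'1_Lb\in V'$ by (\ref{eq:inV}), and
$\ip{\delta_o}{K'1_Lb}=\|1_Lb\|^2>0$. Thus $P_{V'}\delta_o\ne0$, which contradicts
Lemmas \ref{lem:all} and \ref{lem:center}(1). Therefore, $K$ is a projection, and
$\|1_LK1_R\|_2^2=\tr Q(1-Q)$. This is finite by Lemma \ref{lem:center}(2).
\end{proof}

The next lemma holds without irreducibility.

\begin{lemma}\label{lem:count}
Let $K$ be any kernel, let $L$ be bounded, and put $R=E\setminus L$. If some
function of $X(L)$ is $\mcF_R$-measurable and not a.s.\ constant, then $X(L)$ is
$\mcF_R$-measurable.
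\end{lemma}

\begin{proof}
We may take the function to be an indicator $\chi(X(L))$. First, let $K$ be trace
class. If, for every component $C$, one of $X(C)$ and $X(L\cap C)$ is a.s.\
constant, the conclusion is clear. Suppose that neither is constant for some $C$.
Then $K_C$ is not a projection, so $\mcF_{L\cap C}\cap\mcF_{R\cap C}$ is trivial by
Lemma \ref{lem:proj}. Conditioning on $X\setminus C$, we see that
$\chi(X(L\cap C)+r)$ is a.s.\ constant for each possible value $r$ of
$X(L\setminus C)$. By (D1), the possible values of each of these two independent
counts form an interval of integers, and the interval for $X(L\cap C)$ has at
least two points. Hence $\chi(X(L))$ is a.s.\ constant, a contradiction.

In general, let bounded sets $B_m\supset L$ exhaust $E$. By (D4), we may apply the
first case conditionally on $\mcF_{E\setminus B_m}$. It shows that the conditional
law of $X(L)$ given $\mcF_R$ is degenerate on the event
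\[
\bigl\{0<\EE[\chi(X(L))\,|\,\mcF_{E\setminus B_m}]<1\bigr\}.
\]
By reverse martingale convergence and tail triviality, the probability of this
event tends to one.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $K$ be an irreducible kernel, and let $E=L\sqcup R$. If $\mcF_L\cap\mcF_R$ is
not trivial, then the following hold.
\begin{enumerate}
\item $K$ is a projection, and $1_LK1_R$ is Hilbert--Schmidt.
\item $\mcF_L\cap\mcF_R=\sigma(N)$ for an integer-valued random variable $N$ with
the law of $\sum_j(\xi_j-1_{\{\lambda_j>1/2\}})$. Here $\lambda_j$ are the
eigenvalues of $K_R$ in $(0,1)$, counted with multiplicity, and $\xi_j$ are
independent Bernoulli variables with means $\lambda_j$.
\item If bounded sets $B_m$ increase to $R$ and $\sup_m\Var X(B_m)<\infty$, then
$X(B_m)-\EE X(B_m)$ converges weakly in $L^2$ to $N-\EE N$.
\end{enumerate}
\end{theorem}

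\begin{proof}
Assertion (1) is Lemma \ref{lem:proj}. By Lemma \ref{lem:all}, we may apply
Lemma \ref{lem:center} to $Q|V$, and we use its notation. The indicator $F$ of any
event in $\mcF_L\cap\mcF_R$ satisfies $\hat Fs=\chi(\nu)s$ for some $\chi$. We must
show that $\nu$ itself corresponds to a random variable measurable for both
$\sigma$-fields.

Let $\ve$ range over the countable set of $0$--$1$ sequences that differ from
$\ve^0$ in finitely many places. Put $\nu(\ve):=\sum_j(\ve_j-\ve_j^0)$ and
$\rho(\ve):=\PP(\xi=\ve)>0$. Let $\Pi_\ve$ be the projection onto the closed span
of $V_1$ and the $e_j$ with $\ve_j=1$. Then $\Pi_\ve-Q$ is trace class. Let
$p_\ve\le s$ be the joint spectral projection on which $n(e_j)=\ve_j$ for all $j$.
By (\ref{eq:qf}), the vector $p_\ve\Omega$ defines the functional
$\rho(\ve)\omega_{\Pi_\ve}$, and $\omega_Q=\sum_\ve\rho(\ve)\omega_{\Pi_\ve}$.
Hence
\begin{equation}\label{eq:mix}
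\PP_Q=\sum\nolimits_\ve\rho(\ve)\,\PP_{\Pi_\ve},\qquad
F=\chi(\nu(\ve))\quad\PP_{\Pi_\ve}\text{-a.s.}
\end{equation}

We claim that $\PP_{\Pi_\ve}$ and $\PP_{\Pi_{\ve'}}$ are mutually singular if
$\nu(\ve)\ne\nu(\ve')$. Fix a nontrivial $F$, and two sequences on which
$\chi\circ\nu$ takes different values. Choose $m$ such that these two sequences,
$\ve$ and $\ve'$ all agree with $\ve^0$ beyond $m$. Let $L':=\{1,\dots,m\}$ carry
counting measure. Consider the determinantal process on $L'\sqcup R$ given by the
projection onto the closed span of $V_1$, the $e_j$ with $j>m$ and $\ve^0_j=1$,
and the vectors $e_j+\delta_j$ with $j\le m$. By (D2), $X\cap L'$ is uniformly
distributed over the subsets of $L'$. Given $X\cap L'$, the process $X\cap R$ has
law $\PP_{\Pi_\eta}$, where $\eta_j=1_{\{j\notin X\}}$ for $j\le m$ and
$\eta_j=\ve_j^0$ for $j>m$. Here $\nu(\eta)+X(L')$ is constant. By (\ref{eq:mix}),
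$F$ is a.s.\ a nonconstant function of $X(L')$. Lemma \ref{lem:count} shows that
$X(L')$ is a function of $X\cap R$, which proves the claim.

Consequently, there is a function $N$ of $X\cap R$ such that $N=\nu(\ve)$ holds
$\PP_{\Pi_\ve}$-a.s.\ for every $\ve$. By (\ref{eq:mix}), it has the stated law, and
$\mcF_L\cap\mcF_R\subset\sigma(N)$. Also, $\hat Np_\ve\Omega=\nu(\ve)p_\ve\Omega$,
so that
\begin{equation}\label{eq:N}
\hat N\Omega=\sum\nolimits_j\bigl(n(e_j)-\ve_j^0\bigr)\Omega.
\end{equation}
Exchanging $L$ and $R$, we obtain a function $N'$ of $X\cap L$ with the analogous
property. Since $K$ is a projection, the vectors
$e_j':=(\lambda_j(1-\lambda_j))^{-1/2}1_LKe_j$ form an orthonormal eigenbasis for
the part of $K_L$ with spectrum in $(0,1)$, with eigenvalues $1-\lambda_j$. On the
span of $e_j$ and $e_j'$, the operator $K$ is a projection of rank one. Thus
$(n(e_j)+n(e_j'))\Omega=\Omega$ in the representation of $\omega_K$. Adding
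(\ref{eq:N}) and its analog for $N'$, we find that $N+N'$ is a.s.\ equal to the
number of $j$ with $\lambda_j=1/2$. Hence $N$ is $\mcF_L$-measurable, and (2)
follows.

By (\ref{eq:pair}) and (\ref{eq:N}), the vectors $(\nu_{B_m}-\EE X(B_m))\Omega$ and
$(\hat N-\EE N)\Omega$ are the Hilbert--Schmidt operators
$(1-Q)^{1/2}1_{B_m}Q^{1/2}$ and $(1-Q)^{1/2}Q^{1/2}$, respectively. The former
converge strongly to the latter and have bounded Hilbert--Schmidt norms. Hence they
converge weakly in the Hilbert--Schmidt class, which gives (3).
\end{proof}

\begin{corollary}\label{cor:rigid}
Let $K$ be an irreducible kernel, and let $\EE X(B)<\infty$. Then
$\mcF_B\cap\mcF_{E\setminus B}$ is either trivial or equal to $\sigma(X(B))$. It is
trivial if $K$ is not a projection.
\end{corollary}

\begin{proof}
Take $R=B$. We have $\Var X(B_m)\le\EE X(B)$, and $X(B_m)\to X(B)$ in $L^2$.
\end{proof}

For projections, both cases occur. The Ginibre process is an example of the second
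\cite{GP}, and the Bergman process is an example of the first \cite{HS}.

\section{The past and future}\label{sec:4}

Let $f$ be a measurable function on the unit circle whose values are $q\times q$
Hermitian matrices with $0\le f\le I_q$. Write $\hat f(m)$ for its Fourier
coefficients. On $E=\Z\times\{1,\dots,q\}$, we take the kernel
\[
K((k,i),(l,j)):=\hat f(k-l)_{ij},
\]
and we let $X_j(k)$ be the indicator that $(k,j)\in X$. We call $k$ the {\em time}
of the site $(k,j)$. Let $L$ and $R$ be the sets of sites with negative and
nonnegative times. By a {\em summand} of $f$, we mean a submatrix
$f_J:=(f_{ij})_{i,j\in J}$ such that $f_{ij}=0$ a.e.\ for $i\in J$, $j\notin J$; the
function $f$ itself is one. Our spectral condition is
\begin{equation}
\begin{gathered}
\text{no nonconstant summand $f_J$ of $f$ satisfies both}\\
f_J^2=f_J\ \text{a.e.}\quad\text{and}\quad
\sum\nolimits_{m\ge1}m\,\|\hat f_J(m)\|_2^2<\infty.
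\end{gathered}\tag{S}
\end{equation}

The components of $K$ are the connected components of the graph in which $x$ and
$y$ are adjacent when $K(x,y)\ne0$. The shift permutes them, with at most $q$
orbits. An infinite component contains two sites $(k,j)$ and $(k+r,j)$ with
$r\ge1$, so it is invariant under the shift by $r$. It follows that only finitely
many components meet both $L$ and $R$. We call such a component $C$
{\em conservative} if $K_C$ is a projection and $1_LK_C1_R$ is Hilbert--Schmidt.

\begin{theorem}\label{thm:cnd}
For every symbol $f$, we have
\[
\mcF_{(-\infty,-1]}\cap\mcF_{[0,\infty)}
=\sigma\bigl(M_{(-\infty,-1]}\cap M_{[0,\infty)}\bigr).
\]
This $\sigma$-field is generated by finitely many independent nonconstant variables
$\zeta_C$, one for each conservative component $C$, and each $\zeta_C$ is
integer-valued up to an additive constant. The conditions {\rm (S)}, {\rm (CND)}
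and {\rm (CND$^*$)} are equivalent.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:comp} and Theorem \ref{thm:main}(1), only conservative components
contribute to the left-hand side. Let $C$ be one. Let $r$ be a period of $C$, or
$r=1$ if $C$ is finite. Let $B_m$ and $B_m'$ be the sets of sites of $C$ with times
in $[0,mr)$ and $[-mr,0)$, respectively. If $C$ is infinite, then, by (D1) and
periodicity,
\[
\Var X(B_m)=\|1_{B_m}K1_{C\setminus B_m}\|_2^2\le2\|1_LK_C1_R\|_2^2,
\]
and similarly for $B'_m$. These variances are clearly bounded if $C$ is finite.
Hence $(1-K_C)1_{B_m}K_C$ and $(1-K_C)1_{B_m'}K_C$ converge weakly in the
Hilbert--Schmidt class, to $(1-K_C)1_RK_C$ and to its negative. By (D1),
$X(B_m)-\EE X(B_m)$ and $X(B_m')-\EE X(B_m')$ converge weakly in $L^2$ to some
$\zeta_C$ and to $-\zeta_C$. Thus
\[
\zeta_C\in M_{(-\infty,-1]}\cap M_{[0,\infty)},\qquad
\Var\zeta_C=\|1_LK_C1_R\|_2^2>0.
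\]
By Theorem \ref{thm:main}, $\mcF_{L\cap C}\cap\mcF_{R\cap C}=\sigma(\zeta_C)$, and
$\zeta_C=N-\EE N$ with $N$ integer-valued. This proves the first two assertions.
It also shows that each of (CND) and (CND$^*$) holds exactly when there is no
conservative component.

The union of the shifts of a component $C$ has the form $\Z\times J$, and the $f_J$
that arise in this way are the minimal summands of $f$. The operator $K_C$ is a
projection if and only if $f_J^2=f_J$ a.e. Some shift of $C$ meets both $L$ and $R$
if and only if $f_J$ is nonconstant. Finally,
\[
\sum\nolimits_{m\ge1}m\,\|\hat f_J(m)\|_2^2=\sum\nolimits_{C'}\|1_LK_{C'}1_R\|_2^2,
\]
where $C'$ runs over the distinct shifts of $C$. Only finitely many terms on the
right are nonzero. They are finite or infinite together, since moving the cut is a
perturbation of finite rank. Hence (S) holds exactly when there is no conservative
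component.
\end{proof}

The role that maximal rank plays in \cite{IKP} is played here by {\em full support}:
\begin{equation}
\text{every $0$--$1$ pattern on a finite subset of $E$ has positive probability.}
\tag{FS}
\end{equation}
For finite $B$, the two constant patterns have probabilities $\det K_B$ and
$\det(1-K_B)$. If both are positive, then every pattern has positive probability,
namely $\det(1-K_B)$ times a principal minor of $K_B(1-K_B)^{-1}$. Thus (FS) says
that no $K_B$ with finite $B$ has eigenvalue $0$ or $1$. Equivalently, no nonzero
$\C^q$-valued trigonometric polynomial $p$ satisfies $fp=0$ a.e.\ or $fp=p$ a.e.

\begin{theorem}\label{thm:ipf}
Assume {\rm (FS)}. Then, for every $n\ge1$,
\begin{equation}\label{eq:ipf}
\mcF_{(-\infty,-1]}\cap\mcF_{[-n,\infty)}
=\mcF_{[-n,-1]}\vee\bigl(\mcF_{(-\infty,-1]}\cap\mcF_{[0,\infty)}\bigr).
\end{equation}
Moreover, the following six conditions are equivalent:
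\begin{enumerate}
\item {\rm (S)} holds.
\item {\rm (CND)} holds.
\item {\rm (CND$^*$)} holds.
\item {\rm (IPF)} holds.
\item {\rm (IPF$^*$)} holds.
\item The equality in {\rm (IPF$^*$)} holds for some $n\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first observe that, for a component $C$,
\begin{equation}\label{eq:rank}
\text{if $K_C$ is a projection, then $1_LK_C1_R$ has infinite rank.}
\end{equation}
Indeed, $C$ is then infinite by (FS). With $B_m$ as in the preceding proof, the rank
of $K_{B_m}-K_{B_m}^2=1_{B_m}K1_{C\setminus B_m}K1_{B_m}$ is at most twice that of
$1_LK_C1_R$. By (FS), this rank equals $|B_m|$, which tends to infinity.

By Lemma \ref{lem:comp}, it suffices to prove (\ref{eq:ipf}) for one component $C$.
The inclusion $\supset$ is clear. Let $W$ be the set of sites of $C$ with times in
$[-n,-1]$, and condition on a pattern on $W$. By (D2), the conditional process on
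$C\setminus W$ has a kernel $K'$ that differs from $K_C$ by an operator of finite
rank, and $K'$ is a projection if $K_C$ is. The conditional process has full
support, so $K'$ is not a projection on any finite component.

Suppose that the two sides of $W$ have a nontrivial common event for the
conditional law. By Theorem \ref{thm:main}, $K'$ has a component $D$ such that
$K'_D$ is a projection and $1_LK'_D1_R$ is Hilbert--Schmidt. Then $D$ is infinite,
so $C$ has a period $r$. The commutator $[K_C,1_D]$ has finite rank.

Let $A_m$ be the set of sites of $C$ with times in $[mr,(m+2)r)$. The set $A_0$ lies
in a finite connected subgraph of $C$. Since $[K_C,1_D]$ is Hilbert--Schmidt, only
finitely many shifts by multiples of $r$ of an edge of this subgraph join $D$ to
its complement. Hence, for large $|m|$, the set $A_m$ lies inside $D$ or outside
$D$. Consecutive sets $A_m$ overlap. Thus, up to a finite set, $D$ is one of
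$C\cap L$, $C\cap R$ and $C$.

The operator $(K_C-K_C^2)1_D$ has finite rank, so $(K_C-K_C^2)\delta_x\to0$ as
$x\to\infty$ in $D$. By periodicity, $K_C$ is a projection. Now (\ref{eq:rank})
excludes the first two possibilities for $D$. Also, $K'$ is a projection, so it has
no finite component. Therefore, $D=C\setminus W$, and $C$ is conservative. The
conditional variances of $X(B_m)$ are bounded, and the weak convergence defining
$\zeta_C$ persists under the conditional law. By Theorem \ref{thm:main}(2) and (3)
for $K'$, the conditional common $\sigma$-field is generated by $\zeta_C$. This
proves (\ref{eq:ipf}).

Conditions (1)--(3) are equivalent by Theorem \ref{thm:cnd}. Condition (3) implies
(5) by (\ref{eq:ipf}), and (5) implies (6). Condition (2) implies (4) by
\cite[Theorem 3.1]{IKP}, which holds for every weakly stationary $q$-variate
process. If (1) fails, there is a conservative component $C$. By (\ref{eq:rank})
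and Theorem \ref{thm:main}(2), $\zeta_C$ takes infinitely many values, so it is not
$\mcF_{[-n,-1]}$-measurable for any $n$. Since
$\zeta_C\in M_{(-\infty,-1]}\cap M_{[-n,\infty)}$, both (4) and (6) fail.
\end{proof}

For example, let
$f=\frac12\left(\begin{smallmatrix}1&u\\ \bar u&1\end{smallmatrix}\right)$, where
$u$ is unimodular and not a rational function. Then (FS) holds, and the six
conditions hold if and only if $u\notin H^{1/2}$. They hold for $u=e^{i\theta/2}$,
$|\theta|<\pi$, and fail for $u=e^{i\cos\theta}$.

\begin{remark}\label{rem:fs}
Without (FS), (CND$^*$) does not imply (IPF$^*$), in contrast to the linear
implication in \cite[Theorem 3.1]{IKP}. Let $(\alpha_k,\beta_k,\gamma_k)$,
$k\in\Z$, be independent triples, each uniformly distributed on
$\{101,110,011,100,001\}$. This law is determinantal with kernel
\[
\frac15\begin{pmatrix}3&1&-2\\1&2&1\\-2&1&3\end{pmatrix},
\]
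which is irreducible and has eigenvalues $0$, $3/5$ and $1$. Hence
$X(k):=(\alpha_{k+1},\beta_k,\gamma_{k-1})^{\mathrm T}$ satisfies (CND$^*$).
However, the variable $\alpha_{-1}\beta_{-1}=(1-\gamma_{-1})\beta_{-1}$ is
measurable for both $\mcF_{(-\infty,-1]}$ and $\mcF_{[-1,\infty)}$, but not for
$\mcF_{\{-1\}}$.
\end{remark}

\begin{corollary}\label{cor:Z}
If $q=1$, then {\rm (CND$^*$)} and {\rm (IPF$^*$)} hold for every symbol $f$.
\end{corollary}

\begin{proof}
We may assume that $f$ is nonconstant. A nonzero trigonometric polynomial has
finitely many zeros, so (FS) holds. Suppose that $f$ is an indicator, and choose
$m\ne0$ with $\hat f(m)\ne0$. Then
\[
\|f(\cdot+t)-f\|_{L^2}^2=\|f(\cdot+t)-f\|_{L^1}\ge|e^{imt}-1|\,|\hat f(m)|,
\]
whence $\int_0^1t^{-2}\|f(\cdot+t)-f\|_{L^2}^2\,dt=\infty$. By Parseval's identity,
this means that $\sum_{m\ge1}m|\hat f(m)|^2=\infty$. Thus (S) holds.
\end{proof}

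The last corollary treats a continuous parameter. It applies, for example, to the
sine process.

\begin{corollary}\label{cor:R}
Let $K$ be the Fourier multiplier on $L^2(\R^d)$ with symbol $f\in L^1(\R^d)$,
$0\le f\le1$.
\begin{enumerate}
\item If $A$ and $B$ are disjoint sets of infinite measure, then
$\mcF_A\cap\mcF_B$ is trivial.
\item If $d=1$ and $a<b$, then
$\mcF_{(-\infty,b]}\cap\mcF_{[a,\infty)}=\mcF_{[a,b]}$.
\end{enumerate}
\end{corollary}

\begin{proof}
We may assume that $f\ne0$. Then $K(x,y)=k(x-y)$, where $k$ is continuous and
$k(0)>0$. Tile $\R^d$ by equal cubes, so small that $|K|$ is bounded away from zero
on pairs of points in equal or adjacent cubes. For $D\subset\R^d$, let $t_i$ be the
proportion of the $i$th cube occupied by $D$. Then
$\|[K,1_D]\|_2^2\ge c\sum t_i(1-t_j)$ with $c>0$, the sum being over equal or
adjacent cubes. In particular, $K$ is irreducible. If $[K,1_D]$ is
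Hilbert--Schmidt, then $\sum_i\min(t_i,1-t_i)<\infty$, and $\{i:t_i>1/2\}$ has finite
boundary in $\Z^d$. Hence, up to a set of finite measure, $D$ is empty, or is
$\R^d$, or is a half-line with $d=1$. Changing $D$ by a set of finite measure
changes $[K,1_D]$ by a Hilbert--Schmidt operator. Moreover, if $d=1$ and $f$ is an
indicator, the argument for Corollary \ref{cor:Z} gives
\begin{equation}\label{eq:half}
\|[K,1_{(0,\infty)}]\|_2^2=2\int_0^\infty t\,|k(t)|^2\,dt=\infty.
\end{equation}
Assertion (1) now follows from Theorem \ref{thm:main}(1) with $L=A$.

For (2), put $W=[a,b]$ and condition on $X\cap W$. By
\cite[Definition 1.10 and Proposition 2.5]{BQS}, the conditional kernel is a.s.
\[
K'=1_{W^c}K^\circ(1-1_WK^\circ)^{-1}1_{W^c}.
\]
Here $K^\circ$ is the iterated Palm kernel at the points of $X\cap W$, so that
$K-K^\circ$ is positive and has finite rank. Hence $K'-K_{W^c}$ is trace class. It
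suffices to show that the two sides of $W$ have no nontrivial common event under
$\PP_{K'}$. If they had one, Theorem \ref{thm:main} would give a component $D$ of
$K'$ such that $K'_D$ is a nonzero projection and
$1_{(-\infty,a)}K'_D1_{(b,\infty)}$ is Hilbert--Schmidt. Notice that $[K,1_D]$ is
Hilbert--Schmidt.

Suppose that $D$ has infinite measure. The operator $K_D-K_D^2$ is trace class and
dominates $1_D(K-K^2)1_D$, so $f$ is an indicator. Up to a set of finite measure,
$D$ is a half-line or $\R$. In either case, we contradict (\ref{eq:half}).

Suppose that $D$ has finite measure. Take a nonzero $v\in L^2(D)$ with $K'v=v$, and
put $h:=(1-1_WK^\circ)^{-1}v$. Then $h\ne0$ is supported in $D\cup W$, and
$K^\circ h=h$. Since $K^\circ\le K\le1$, we have $Kh=h$. Thus the Fourier transform
of $h$ is supported in $\{f=1\}$, which has finite measure. A nonzero function and
its Fourier transform cannot both be supported in sets of finite measure
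\cite{Be}. This contradiction proves (2).
\end{proof}

\end{document}
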